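\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\diag}{\operatorname{diag}}

\title{\Large Statistical Consistency of ESPIRA for Knots on the Unit Circle in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derevianko, Plonka and Petz conjectured that their algorithm ESPIRA-II for the recovery of exponential sums is statistically consistent, and that the matrix pencil method and ESPRIT are not. We decide these three assertions for fixed knots on the unit circle and complex Gaussian white noise of any fixed variance. If ESPIRA-II keeps all $M+1$ support points chosen by the AAA algorithm, then it recovers every such $M$-term sum from $2N$ samples with errors of the optimal orders $N^{-3/2}$ for the knots and $N^{-1/2}$ for the coefficients. The knots may lie on, or arbitrarily close to, the grid of the discrete Fourier transform. We determine the leading error term, and we show that consistency can fail if the last support point is discarded. For Hankel matrices of size $N\times(N+1)$, the matrix pencil method with pivoted QR decomposition is inconsistent already for $M=1$, whereas ESPRIT is consistent. The consistency theorems also hold for real Gaussian noise if no knot is real and no two knots are conjugate.\\[1ex]
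\textbf{Keywords:} exponential sums, ESPIRA, AAA algorithm, Loewner matrices, matrix pencil method, consistency.\\
\textbf{AMS classification:} 41A20, 62F12, 65D15, 94A12.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{f}
f(t)=\sum_{j=1}^M\gamma_j z_j^t,\qquad \gamma_j\in\mathbb C\setminus\{0\},\quad |z_j|=1,
\end{equation}
be an exponential sum with pairwise distinct knots $z_j$. Its parameters are to be estimated from the $n=2N$ noisy values
$$y_t=f(t)+\epsilon_t,\qquad t=0,\dots,n-1.$$
The $\epsilon_t$ are independent and centered with $\mathbb E|\epsilon_t|^2=\sigma^2>0$. Throughout the paper we assume one of the following two models.
\begin{itemize}
\item[(C)] The $\epsilon_t$ are circular complex Gaussian variables.
\item[(R)] The $\epsilon_t$ are real Gaussian variables, and $z_iz_j\ne1$ for all $i,j$.
\end{itemize}
A method is \emph{consistent} at $f$ if its suitably ordered estimates $\tilde z_j,\tilde\gamma_j$ converge in probability to $z_j,\gamma_j$ as $N\to\infty$, with $f$ and $\sigma$ fixed. Knots inside the unit circle have to be excluded from this question. A decaying term has finite energy, so under (C) no method can estimate it consistently.

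Derevianko, Plonka and Petz \cite{DPP} introduced the ESPIRA algorithms, which apply the AAA algorithm \cite{NST} to the discrete Fourier transform (DFT) of the data. ESPIRA-I takes the poles of the resulting rational function as knots. ESPIRA-II, which they recommend for knots on the unit circle, uses only the support points selected by AAA and solves a pencil problem for two Loewner matrices. For fixed $M$, both need $O(N\log N)$ operations. In experiments with strong noise, ESPIRA-II was far more accurate than the matrix pencil method (MPM) in the QR form of \cite{PT}. This led to the conjecture in \cite[Sections 1, 5.2 and 7]{DPP} that ESPIRA-II is consistent and that MPM and ESPRIT are not.

Consistency is well understood for several older methods. Least squares estimates of frequencies converge with order $N^{-3/2}$, see \cite{Han}, while the classical Prony method is inconsistent, see \cite{KMOS}. Ding, Epperly, Lin and Zhang \cite{DELZ} obtained the order $N^{-3/2}$, up to logarithms, for a Toeplitz version of ESPRIT and positive coefficients. Further error bounds for Hankel methods are given in \cite{HS,HL,SST}. The sensitivity of Loewner pencils has been studied for prescribed interpolation points in \cite{DP,EI}, and AAA approximants of special function classes are analyzed in \cite{DY}. These results do not apply to ESPIRA, where the support points are chosen greedily from the noisy data. The termination theorems in \cite{DPP} concern exact data, for which the choice of the points plays no role. We therefore address the following questions.
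\begin{itemize}
\item Which support points does the AAA algorithm select from noisy data?
\item Is ESPIRA consistent, and how large is its error?
\item Are MPM and ESPRIT inconsistent?
\end{itemize}

We show that, with probability tending to one, $M+1$ steps of the AAA algorithm place a support point next to each of the $M$ knots. This is not simple peak picking. The first approximants are almost constant over most of the circle, and the greedy rule can choose a point that carries only noise. The main observation is that at most one step is lost in this way. The most delicate case is that of a knot at distance about $N^{-3/2}\sqrt{\ln N}$ from the DFT grid, where the leakage of its peak competes with the largest noise values.

It follows that ESPIRA-II with all $M+1$ support points has errors of order $N^{-3/2}$ for the knots and $N^{-1/2}$ for the coefficients, without logarithmic factors (Theorem \ref{main}). Under (C) these orders are optimal. The lost step need not be the last one, and therefore the last support point must not be discarded (Example \ref{drop}). For MPM with an $N\times(N+1)$ Hankel matrix and $M=1$, the computed coefficient converges to $\gamma_1(1+\tanh(2\sigma^4/|\gamma_1|^4))$. Thus the conjecture holds for this form of ESPIRA-II and for MPM. For ESPRIT it fails, as one expects from \cite{DELZ}.

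\textbf{Outline of the paper.} Section 2 treats MPM and ESPRIT. In Section 3 we analyze the greedy iteration and obtain the consistency of ESPIRA-I and a consistent estimate of $M$. Section 4 contains the main theorem on ESPIRA-II, a limit distribution, and the counterexample.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\mathbf A^\dagger$ for the Moore--Penrose inverse, $\mathbf Z=\diag(z_j)$, and $\mathbf V_m=(z_j^t)_{t=0,j=1}^{m-1,M}$. The positive constants $c,C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $f$ and $\sigma$, and $n$ is always sufficiently large. The notation $X_n=O_P(a_n)$ means that $X_n/a_n$ is bounded in probability.

\section{Matrix Pencil Method and ESPRIT for Noisy Data}

All methods in this paper compute the knots as the eigenvalues of a matrix $\mathbf Y(1)\mathbf Y(0)^\dagger$ or as poles of a rational function. If $\mathbf Y(0)$ has full row rank $M$, these eigenvalues do not change when $\mathbf Y(0)$ and $\mathbf Y(1)$ are multiplied from the left by the same invertible matrix. We will also use that the eigenvalues of $\mathbf Z+\mathbf B$ are
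\begin{equation}\label{eig}
z_j+B_{jj}+O(\|\mathbf B\|^2),\qquad j=1,\dots,M,
\end{equation}
as $\|\mathbf B\|\to0$. The coefficients are always computed by least squares, $\tilde{\boldsymbol\gamma}=\tilde{\mathbf V}_n^\dagger\mathbf y$, where $\tilde{\mathbf V}_n$ is the Vandermonde matrix of the computed knots.

\begin{lemma}\label{coef}
Let $1\le b_n=o(\sqrt n)$. If $\tilde z_j-z_j=O_P(b_nn^{-3/2})$ for all $j$, then $\tilde\gamma_j-\gamma_j=O_P(b_nn^{-1/2})$ for all $j$.
\end{lemma}

\begin{proof}
The entries of $\tilde{\mathbf V}_n-\mathbf V_n$ are uniformly $O_P(b_nn^{-1/2})$, so its norm is $O_P(b_n)$. Since $\mathbf V_n^*\mathbf V_n=n\mathbf I+O(1)$, we have $(\tilde{\mathbf V}_n^*\tilde{\mathbf V}_n)^{-1}=O_P(1/n)$. Further, $\|\boldsymbol\epsilon\|$ and $\mathbf V_n^*\boldsymbol\epsilon$ are $O_P(\sqrt n)$. Hence
$$\tilde{\mathbf V}_n^*\tilde{\mathbf V}_n(\tilde{\boldsymbol\gamma}-\boldsymbol\gamma)=\tilde{\mathbf V}_n^*\big((\mathbf V_n-\tilde{\mathbf V}_n)\boldsymbol\gamma+\boldsymbol\epsilon\big)=O_P(b_n\sqrt n).\qedhere$$
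\end{proof}

For $\ell\in I=\mathbb Z/n\mathbb Z$ we set
$$u_\ell=\ee^{2\pi\ii\ell/n},\qquad \xi_\ell=\frac1n\sum_{t=0}^{n-1}\epsilon_tu_\ell^{-t-1},\qquad \eta=\sigma\sqrt{\frac{\ln n}{n}}.$$
The $\xi_\ell$ are orthogonal with $\mathbb E|\xi_\ell|^2=\sigma^2/n$. Under (C) they are independent and circular Gaussian. Under (R), $\xi_\ell$ determines $\xi_{-\ell}$, the variables $\xi_0,\dots,\xi_N$ are independent, and all except $\xi_0$ and $\xi_N$ are circular. By the condition $z_iz_j\neq1$, the $\xi_\ell$ with $u_\ell$ in a small fixed neighborhood of the knots are independent and circular also in this case. In both models
\begin{equation}\label{tail}
\mathbb P(|\xi_\ell|>a\eta)=n^{-a^2},\qquad a>0,\quad \ell\ne0,N.
\end{equation}

In this section $M$ is known and $\mathbf H=(y_{k+\ell})_{k,\ell=0}^{N-1,N}$. This is the choice $L=N$ made for noisy data in \cite{DPP}. For a matrix $\mathbf Y$ with $N+1$ columns, $\mathbf Y(0)$ and $\mathbf Y(1)$ consist of its first and its last $N$ columns.

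\subsection{Matrix Pencil Method (MPM)}

For $M=1$, MPM \cite[Algorithm 1]{DPP} selects the column $\mathbf h_p$ of $\mathbf H$ with largest norm as pivot. It then computes $\tilde z=\mathbf Y(1)\mathbf Y(0)^\dagger$ from the row $\mathbf Y=\mathbf h_p^*\mathbf H$.

\begin{theorem}\label{mpm}
Let $f(t)=\gamma z^t$ with $|z|=1$, assume {\rm(C)} or {\rm(R)}, and let $\kappa=\sigma^2/|\gamma|^2$. Then the MPM estimates with $L=N$ satisfy
$$N(\tilde z/z-1)\to-2\kappa^2,\qquad \tilde\gamma\to\gamma\,\big(1+\tanh(2\kappa^2)\big)$$
in probability. In particular, MPM is inconsistent for every $\sigma>0$.
\end{theorem}

\begin{proof}
1. Write $y_t=\gamma z^t(1+e_t)$, so that $\mathbb E|e_t|^2=\kappa$. The entries of $\mathbf Y$ are $N|\gamma|^2z^{\ell-p}s_\ell$, where
$$s_\ell=1+\overline{m_p}+m_\ell+W_\ell,\qquad m_\ell=\frac1N\sum_{k=0}^{N-1}e_{k+\ell},\qquad W_\ell=\frac1N\sum_{k=0}^{N-1}\overline{e_{k+p}}\,e_{k+\ell}.$$
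With $\Delta s_\ell=s_{\ell+1}-s_\ell$ and sums over $0\le\ell<N$, we obtain
\begin{equation}\label{quot}
\tilde z/z-1=\sum\overline{s_\ell}\,\Delta s_\ell\Big/\sum|s_\ell|^2 .
\end{equation}
The increments $\|\mathbf h_{\ell+1}\|^2-\|\mathbf h_\ell\|^2=|y_{\ell+N}|^2-|y_\ell|^2$ are independent and centered, with variances $\asymp1$ and bounded fourth moments. Brownian motion almost surely does not attain its maximum at an endpoint. The invariance principle \cite{Pro} therefore gives $\mathbb P(0<p<N)\to1$.

2. Let $0<p<N$ be deterministic for the moment, and set $T_i=\sum\overline{W_\ell}W_{\ell+i}$ for $i=0,1$. Then $N^2T_i$ is the sum of the products $e_{k+p}\overline{e_{k+\ell}}\,\overline{e_{k'+p}}\,e_{k'+\ell+i}$ over $k,k',\ell$. We apply Wick's formula. For $i=0$, the pairings with $\ell=p$ and with $k=k'$ each contribute $N^2\kappa^2$, and the third pairing contributes $O(N)$. For $i=1$ no pairing is possible. Thus $\mathbb ET_0=2\kappa^2+O(1/N)$ and $\mathbb ET_1=0$.

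Any three of the four indices determine the product. The variance of $N^2T_i$ is a sum over the pairings that connect two products. If all four factors are paired across, there are $O(N^3)$ terms. Otherwise each product contains one internal pair, which leaves $O(N^2)$ choices for the first product and then $O(N)$ for the second. Hence $\operatorname{Var}T_i=O(1/N)$. Also $m_\ell$ and $W_\ell$ have variance $O(1/N)$, and $\Delta m_\ell$ has variance $O(N^{-2})$.

3. A polynomial of degree at most $4$ in Gaussian variables deviates from its mean by more than $a$ standard deviations with probability at most $C\exp(-c\sqrt a)$, see \cite[Theorem 6.7]{Jan}. Let $\beta=N^{-1/2}\ln^3N$. With probability tending to one, we have for all $\ell$ and all $0<p<N$ simultaneously
$$m_\ell=O(\beta),\quad \Delta m_\ell=O(\beta N^{-1/2}),\quad W_\ell=\kappa\,1_{\{\ell=p\}}+O(\beta),\quad T_1-T_0=-2\kappa^2+O(\beta).$$
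These bounds thus hold for the random pivot. The denominator in \eqref{quot} is then $N(1+o(1))$, and the numerator equals
$$(1+m_p)(s_N-s_0)+\sum(\overline{m_\ell+W_\ell})\,\Delta m_\ell+\sum\overline{m_\ell}\,\Delta W_\ell+T_1-T_0 .$$
The first term is $O(\beta)$. The two sums are $O(\beta^2\sqrt N)=o(1)$, where we use summation by parts for the second one. This proves the first limit.

4. Consequently $(\tilde z/z)^t-\ee^{-4\kappa^2t/n}\to0$ in probability, uniformly for $0\le t<n$. Since $n^{-1}\sum_t\ee^{-4\kappa^2t/n}e_t\to0$ and $n^{-1}\sum_t|e_t|=O_P(1)$, it follows that
$$\frac{\tilde\gamma}{\gamma}=\frac{\sum_t\overline{(\tilde z/z)^t}\,(1+e_t)}{\sum_t|\tilde z|^{2t}}\to\frac{\int_0^1\ee^{-4\kappa^2x}\,dx}{\int_0^1\ee^{-8\kappa^2x}\,dx}=1+\tanh(2\kappa^2).\qedhere$$
\end{proof}

\subsection{ESPRIT Algorithm}

ESPRIT \cite[Algorithm 2]{DPP} uses $\mathbf Y=\mathbf U^*\mathbf H$, up to an invertible left factor, where $\mathbf U$ contains the $M$ dominant left singular vectors of $\mathbf H$. The next theorem is the counterpart of the result in \cite{DELZ} for this version. We include a short proof, since the matrices and the assumptions differ.

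\begin{theorem}\label{esprit}
Let $f$ be as in \eqref{f} and assume {\rm(C)} or {\rm(R)}. Then ESPRIT with $L=N$ and known $M$ is consistent, and $\tilde z_j-z_j=O_P(N^{-3/2}\ln^{3/2}N)$.
\end{theorem}

\begin{proof}
We have $\mathbf H=\mathbf V_N\mathbf D\mathbf V_{N+1}^T+\mathbf E$ with $\mathbf D=\diag(\gamma_j)$. The Hankel matrix $\mathbf E$ of the noise is a submatrix of $(\epsilon_{(k+\ell)\bmod n})_{k,\ell\in I}$, so $\|\mathbf E\|\le n\max|\xi_\ell|=O_P(N\eta)$. The nonzero singular values of the first term are $\asymp N$. By Wedin's theorem \cite{Wed}, $\mathbf U\mathbf U^*$ differs by $O_P(\eta)$ from the projection onto the range of $\mathbf V_N$. Hence
$$\mathbf K=(\mathbf U^*\mathbf V_N)^{-1}\mathbf U^*=N^{-1}\mathbf V_N^*+O_P(\eta N^{-1/2}).$$
We may take $\mathbf Y=\mathbf D^{-1}\mathbf K\mathbf H=\mathbf V_{N+1}^T+\mathbf R$, where $\|\mathbf R\|=O_P(\eta\sqrt N)$ and
$$\mathbf R=N^{-1}\mathbf D^{-1}\mathbf V_N^*\mathbf E+O_P(N^{-1/2}\ln N).$$
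Then $\mathbf Y(1)\mathbf Y(0)^\dagger=\mathbf Z+\mathbf X\mathbf Y(0)^\dagger$ with $\mathbf X=\mathbf R(1)-\mathbf Z\mathbf R(0)$. The leading term of $\mathbf R$ contributes the entries $z_j(z_j^{-N}\epsilon_{N+\ell}-\epsilon_\ell)/(N\gamma_j)$ to $\mathbf X$. Thus $\|\mathbf X\|=O_P(N^{-1/2}\ln N)$, and the same bound holds for $R_{j,0}$ and $R_{j,N}$. Since $\mathbf Y(0)^\dagger=N^{-1}\overline{\mathbf V_N}+O_P(\eta N^{-1/2})$, the matrix $\mathbf X\mathbf Y(0)^\dagger$ has norm $O_P(N^{-1}\ln N)$. Its $j$-th diagonal entry telescopes to
$$N^{-1}z_j(z_j^{-N}R_{j,N}-R_{j,0})+O_P(N^{-3/2}\ln^{3/2}N).$$
The assertions follow from \eqref{eig} and Lemma \ref{coef}.
\end{proof}

\section{The AAA Algorithm for Noisy Data}

\subsection{The ESPIRA algorithms}

We scale the circle to circumference $n$ and divide the DFT by $n$. This changes neither the selected indices nor the computed parameters. Let
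$$x_\ell=\frac n{2\pi}u_\ell,\qquad \zeta_j=\frac n{2\pi}z_j,\qquad G_\ell=\frac1n\sum_{t=0}^{n-1}y_tu_\ell^{-t-1}.$$
For $S\subset I$, $\Gamma=I\setminus S$ and a vector $h=(h_\ell)_{\ell\in I}$ we define
$$\LL[h]=\Big(\frac{h_\ell-h_k}{x_\ell-x_k}\Big)_{\ell\in\Gamma,\,k\in S},\qquad \LL_0=\LL[G],\qquad \LL_1=\LL[uG],$$
where products of vectors are taken componentwise. A weight vector $\mathbf w=(w_k)_{k\in S}$ determines
\begin{equation}\label{bary}
r=\frac PQ,\qquad P(x)=\sum_{k\in S}\frac{w_kG_k}{x-x_k},\qquad Q(x)=\sum_{k\in S}\frac{w_k}{x-x_k},
\end{equation}
and we have
\begin{equation}\label{lin}
(\LL_0\mathbf w)_\ell=G_\ell Q(x_\ell)-P(x_\ell),\qquad \ell\in\Gamma.
\end{equation}
We call $|G_\ell-r(x_\ell)|$ the residual at $\ell$, and set it to $\infty$ if $Q(x_\ell)=0$.

\begin{algorithm}[ht]
\caption{ESPIRA with $M+1$ support points}\label{alg}
\small
\textbf{Input:} $y_0,\dots,y_{n-1}$ and $M$.
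\begin{enumerate}
\item Compute $G$ by FFT. Set $S=\emptyset$ and $r=0$.
\item Repeat $M+1$ times: Move an index with largest residual from $\Gamma$ to $S$. Compute a right singular vector $\mathbf w$ for the smallest singular value of $\LL_0$, and define $r$ by \eqref{bary}.
\item ESPIRA-I: Compute the zeros $\tilde\zeta_j$ of $Q(x)\prod_{k\in S}(x-x_k)$ and set $\tilde z_j=2\pi\tilde\zeta_j/n$.

ESPIRA-II: Compute the SVD $(\LL_0,\LL_1)=\mathbf U\mathbf D\mathbf W$. Split the first $M$ rows of $\mathbf W$ into two blocks $\mathbf W(0),\mathbf W(1)\in\mathbb C^{M\times(M+1)}$, and let $\tilde z_j$ be the eigenvalues of $\mathbf W(1)\mathbf W(0)^\dagger$.
\item Compute $\tilde{\boldsymbol\gamma}=\tilde{\mathbf V}_n^\dagger\mathbf y$.
\end{enumerate}
\textbf{Output:} $\tilde z_j,\tilde\gamma_j$, $j=1,\dots,M$.
\end{algorithm}

Ties in Algorithm \ref{alg} may be broken arbitrarily. Our ESPIRA-II is \cite[Algorithm 6]{DPP} with $jmax=M+1$, as in \cite[Section 5.2]{DPP}, and without the singular value test that stops the loop and deletes the last index. The pencil is formed from the dominant rows of $\mathbf W$, as in ESPRIT.

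\subsection{Peaks, markers and regular noise}

Write $z_j=\ee^{2\pi\ii\nu_j/n}$ with $\nu_j\in\mathbb R/n\mathbb Z$. Let $|a-b|$ denote the distance in $\mathbb R/n\mathbb Z$, and set
$$d(a,b)=\max\{1,|a-b|\},\qquad D_\ell=\min_j d(\ell,\nu_j).$$
The chord between the corresponding points of the scaled circle has length between $\frac2\pi|a-b|$ and $|a-b|$. Moreover, $d(\nu_i,\nu_j)\asymp n$ for $i\ne j$. The triangle inequality for $d$ gives $d(a,b)\le2d(a,\ell)d(\ell,b)$ and
\begin{equation}\label{sums}
\begin{gathered}
\sum_{\ell\in I}\frac1{d(\ell,a)d(\ell,b)}\le\frac{C\ln(2d(a,b))}{d(a,b)},\qquad
\sum_{\ell\in I}\frac1{d(\ell,a)^2d(\ell,b)^2}\le\frac C{d(a,b)^2},\\
\sum_{\ell\in I}\frac1{d(\ell,a)d(\ell,b)d(\ell,a')}\le\frac{C\ln n}{d(a,b)\min\{d(a',a),d(a',b)\}}.
\end{gathered}
\end{equation}

We have $G=\sum_jF^j+\xi$, where $F^j_\ell=\frac{\gamma_j}n\sum_tz_j^tu_\ell^{-t-1}$. Fix an index $p_j$ nearest to $\nu_j$, the \emph{peak} of the $j$-th knot, and let $\delta_j=|p_j-\nu_j|\le\frac12$. Summation of the geometric series yields, as in \cite{DPP},
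\begin{equation}\label{rat}
(x_\ell-\zeta_j)F^j_\ell=A_j=\frac{\gamma_j(1-z_j^n)}{2\pi},\qquad |A_j|=\frac{|\gamma_j|\sin\pi\delta_j}\pi .
\end{equation}
This includes the case $\delta_j=0$. We will use the following facts:
\begin{gather}
\tfrac2\pi|\gamma_j|\le|F^j_{p_j}|\le|\gamma_j|,\qquad |F^j_\ell|\asymp\frac{\delta_j}{d(\ell,\nu_j)}\quad(\ell\ne p_j),\label{size}\\
F^j_\ell=\frac{A_j}{\ii z_j(\ell-\nu_j)}+O(1/n)\qquad(\ell-\nu_j\in[-n/2,n/2]\setminus\{0\}),\label{line}\\
\frac{F^j_\ell-F^j_k}{x_\ell-x_k}=-\frac{F^j_k}{x_\ell-\zeta_j}=-\frac{F^j_\ell}{x_k-\zeta_j}.\label{rank}
\end{gather}
Each equality in \eqref{rank} holds whenever its denominators are nonzero.

An index $k$ is \emph{adjacent} to $\nu_j$ if $|k-\nu_j|<1$. It is a \emph{marker} of $\nu_j$ if in addition $|F^j_k|\ge0.85\eta$. Each knot has at most two markers, and $p_j$ is one of them. Let $J\subset\{1,\dots,M\}$, and let $k_j$ be a marker of $\nu_j$ for $j\in J$. We consider two kinds of index sets.
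\begin{itemize}
\item A set of the \emph{first kind} has the form $S=\{k_j:j\in J\}$.
\item A set of the \emph{second kind} contains, besides the $k_j$, one \emph{spare index} $s$ with $s\ne p_j$ for $j\in J$ and $d(s,\nu_i)\ge\sqrt n$ for $i\notin J$.
\end{itemize}
These notions do not depend on the realization of the noise. By \eqref{size} and \eqref{rank} we have $|F^j_{p_j}-F^j_{p_j\pm1}|\ge c$. For a set of either kind and $j\in J$ there is therefore an index $\ell_j\in\Gamma$ with
\begin{equation}\label{row}
|\ell_j-k_j|=1,\qquad |F^j_{\ell_j}-F^j_{k_j}|\ge c,
\end{equation}
where $\ell_j=p_j$ if $k_j\ne p_j$. Let $\mathbf c_j$ be the column of $\LL_0$ with index $k_j$. If $\max|\xi_\ell|\le2\eta$, then $G$ is bounded, and \eqref{sums} and \eqref{row} give
\begin{equation}\label{gram}
|(\LL_0)_{\ell k}|\le\frac C{d(\ell,k)},\qquad \|\mathbf c_j\|\asymp1,\qquad \mathbf c_i^*\mathbf c_j=O\Big(\frac{\ln n}n\Big)\quad(i\ne j).
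\end{equation}

For a set of the second kind let $d_j=d(s,k_j)$, and define weights $\mathbf w^\circ$ by
$$Q^\circ(x)=\frac1{x-x_s}\prod_{j\in J}\frac{x-\zeta_j}{x-x_{k_j}}=\sum_{k\in S}\frac{w_k^\circ}{x-x_k}.$$
Let $P^\circ$ be the corresponding numerator in \eqref{bary}. Since $|s-\nu_j|\ge\frac12$, computing the residues gives
\begin{equation}\label{wo}
|w_s^\circ|\asymp1,\quad w_s^\circ=1+O\Big(\frac1{D_s}\Big),\quad |w^\circ_{k_j}|\asymp\frac{|k_j-\nu_j|}{d_j},\quad \sum_{k\in S}\frac{|w_k^\circ|}{|x_\ell-x_k|}\le\frac C{d(\ell,s)}
\end{equation}
for $\ell\in\Gamma$. Further,
\begin{equation}\label{ker}
\LL[F^j]\,\mathbf w^\circ=\mathbf0,\qquad j\in J.
\end{equation}
For $\delta_j>0$ this follows from \eqref{rank} and $Q^\circ(\zeta_j)=0$. For $\delta_j=0$ only the column $k_j=p_j$ of $\LL[F^j]$ is nonzero, and $w^\circ_{k_j}=0$.

Set $\eta_0=\eta(\ln n)^{-1/4}$ and $\theta=\eta\ln n$. We call the noise \emph{regular} if it has the following properties.
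\begin{itemize}
\item[(N1)] $|\xi_\ell|\le2\eta$ for all $\ell$, $|\xi_\ell|\le0.8\eta$ if $D_\ell\le\sqrt n$, and $|\xi_\ell|\le\eta_0$ if $D_\ell\le2\ln^3n$.
\item[(N2)] For each $j$ and each $a\in\mathbb C$ with $|a|=1$ there is an $\ell$ with $\sqrt n\le|\ell-\nu_j|\le n^{0.9}$ and $\operatorname{Re}(\bar a\xi_\ell)\ge0.9\eta$.
\item[(N3)] For each set of the first kind, $\big|\|\mathbf c_i\|^2-\|\mathbf c_j\|^2\big|\ge n^{-0.55}$ for all $i\ne j$ in $J$.
\item[(N4)] For each set of the second kind with $D_s>\sqrt n$ and $|\xi_s|>0.8\eta$, and each $j\in J$ with $k_j\ne p_j$, we have $|(x_{p_j}-x_s)P^\circ(x_{p_j})|\ge(\ln n)^6/D_s$.
\end{itemize}

\begin{lemma}\label{reg}
The noise is regular with probability tending to one.
\end{lemma}

\begin{proof}
Property (N1) follows from \eqref{tail} by a union bound, together with $\xi_0,\xi_N=O_P(n^{-1/2})$.

For (N2), divide $\{\xi:|\xi|>0.92\eta\}$ into $100$ equal sectors. There are $\asymp n^{0.9}$ independent variables in the given range, and each falls into a given sector with probability $n^{-0.8464}/100$. So all sectors are hit with probability tending to one. This suffices since $0.92\cos(2\pi/100)>0.9$.

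There are at most $3^M$ sets of the first kind. Fix one of them and $i\ne j$, and let $\ell=\ell_i$ be as in \eqref{row}. We condition on all $\xi_m$ that are independent of $\xi_\ell$. If (N1) holds, then
$$\|\mathbf c_i\|^2-\|\mathbf c_j\|^2=\frac{|G_\ell-G_{k_i}|^2}{|x_\ell-x_{k_i}|^2}+b+O(n^{-2}),\qquad |G_\ell-G_{k_i}|\ge c,$$
where $b$ does not depend on $\xi_\ell$. A violation of (N3) thus confines $\xi_\ell$ to an annulus of width $O(n^{-0.55})$. This has probability $O(n^{-0.05})$.

For (N4), the boundedly many indices $s\in\{0,N,-k_j\}$ can be ignored, since $\mathbb P(|\xi_s|>0.8\eta)\to0$ for each of them. Fix $S$ with another spare index, and fix $j$. The expression $(x_{p_j}-x_s)P^\circ(x_{p_j})$ is an affine function of $(\xi_k)_{k\in S}$. By \eqref{wo}, the coefficient of $\xi_{k_j}$ has modulus $\asymp1$. The variable $\xi_{k_j}$ is independent of the other $\xi_k$, $k\in S$, and has density at most $Cn$. Each $s$ belongs to at most $3^M$ sets. By \eqref{tail}, the total probability of a violation is at most
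$$C\sum_{s:\,D_s>\sqrt n}n^{-0.64}\,\frac{n\ln^{12}n}{D_s^2}\le Cn^{-0.14}\ln^{12}n.\qedhere$$
\end{proof}

\subsection{Steps before a spare index is chosen}

\begin{lemma}\label{first}
Let the noise be regular and let $S$ be of the first kind. Then the largest residual is at least $c$, and the next step of the iteration produces a set of the first or of the second kind.
\end{lemma}

\begin{proof}
1. If $S=\emptyset$, then $r=0$ and the first assertion follows from \eqref{size}. Otherwise let $\mathbf c_j$ be the column of smallest norm, let $k=k_j$, and normalize $\|\mathbf w\|=1$. The smallest eigenvalue of $\LL_0^*\LL_0$ is at most $\|\mathbf c_j\|^2$. The eigenvalue equations together with \eqref{gram} and (N3) give $w_m=O(n^{-0.45}\ln n)$ for $m\ne k$. With $\chi_m(x)=(x-x_k)/(x-x_m)$ we have
$$r(x)=G_k+\frac{\sum_{m\ne k}w_m(G_m-G_k)\chi_m(x)}{w_k+\sum_{m\ne k}w_m\chi_m(x)}.$$
Thus $r(x_{\ell_j})=G_k+o(1)$, and by \eqref{row} the residual at $\ell_j$ is at least $c$.

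Let $i\notin J$. On the window $|\ell-\nu_i|\le n^{0.9}$, which is contained in $\Gamma$, the values $\chi_m(x_\ell)$ are bounded and vary by $O(n^{-0.1})$. Hence $r(x_\ell)=b+o(\eta)$ on this window, for some $b\in\mathbb C$. This is also true for $S=\emptyset$. The residual on the window is therefore
\begin{equation}\label{phi}
|b|+\varphi(F^i_\ell+\xi_\ell)+o(\eta),\qquad \varphi(v)=|v-b|-|b|.
\end{equation}
The function $\varphi$ is convex and $1$-Lipschitz, and $\varphi(0)=0$.

2. Let $\ell$ be the new index, and assume that $d(\ell,\nu_i)<\sqrt n$ for some $i\notin J$. We show that $\ell$ is a marker of $\nu_i$. Apply (N2) with $a=-b/|b|$, or with any $a$ if $b=0$. At the index obtained we have $F^i=O(n^{-1/2})=o(\eta)$, so its residual is at least $|b|+0.9\eta-o(\eta)$. Since $\ell$ has the largest residual, \eqref{phi} and (N1) give
\begin{equation}\label{gain}
\varphi(F^i_\ell)\ge0.9\eta-|\xi_\ell|-o(\eta)\ge0.09\eta.
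\end{equation}
Suppose that $\ell$ is not adjacent to $\nu_i$. As $F^i_\ell\ne0$, we have $\delta_i>0$, and there is an adjacent index $m$ between $\nu_i$ and $\ell$. Let $t=(m-\nu_i)/(\ell-\nu_i)$, so that $1/t\ge\max\{2,|\ell-\nu_i|\}$. By \eqref{line}, $F^i_\ell=tF^i_m+O(1/n)$, and hence $\varphi(tF^i_m)\ge0.08\eta$. Convexity yields $\varphi(F^i_m)\ge\varphi(tF^i_m)/t$. Comparing the residuals at $\ell$ and $m$, we find
$$(1/t-1)\,0.08\eta\le|\xi_\ell|+|\xi_m|+o(\eta).$$
This shows first that $|\ell-\nu_i|\le C$. But then the right side is $o(\eta)$ by (N1), which is impossible. So $\ell$ is adjacent and $|\xi_\ell|\le\eta_0$. The first inequality in \eqref{gain} now gives $|F^i_\ell|\ge0.85\eta$. Thus $S\cup\{\ell\}$ is of the first kind.

3. In the remaining case $d(\ell,\nu_i)\ge\sqrt n$ for all $i\notin J$. If $\ell=p_j$ for some $j\in J$, we take $p_j$ as the marker of $\nu_j$ and the former marker as the spare index. Otherwise we take $s=\ell$. In both cases $S\cup\{\ell\}$ is of the second kind.
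\end{proof}

\subsection{Steps after a spare index is chosen}

Once a spare index is present, the rational approximant removes exactly the terms of the marked knots.

\begin{lemma}\label{second}
Let the noise be regular, let $S$ be of the second kind, and set $F'=\sum_{i\notin J}F^i$. Then the weight vector can be scaled such that $w_s=w_s^\circ$ and $|w_{k_j}-w^\circ_{k_j}|\le C\theta/d_j$ for $j\in J$. Moreover,
\begin{equation}\label{res}
G_\ell-r(x_\ell)=F'_\ell+O\big((\ln n)^{-1/4}\big)\qquad\text{for all }\ell\in\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
1. Let $H=\xi+F'$. Then $H_k=\xi_k+O(n^{-1/2})$ for $k\in S$. By \eqref{ker} we have $\mathbf e=\LL_0\mathbf w^\circ=\LL[H]\mathbf w^\circ$, and \eqref{wo} gives
\begin{equation}\label{e}
e_\ell=H_\ell Q^\circ(x_\ell)+O\Big(\frac{\max_{k\in S}|H_k|}{d(\ell,s)}\Big),\qquad |Q^\circ(x_\ell)|\le\frac C{d(\ell,s)}.
\end{equation}
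From \eqref{sums} we obtain
\begin{equation}\label{unc}
\Big(\sum_\ell\frac{|F'_\ell|^2}{d(\ell,s)^2}\Big)^{1/2}\le\frac C{\max\{D_s,\sqrt n\}},\qquad \sum_\ell\frac{|F'_\ell|}{d(\ell,s)d(\ell,k_j)}\le\frac{C\ln n}{d_j\sqrt n}.
\end{equation}
Together with (N1) this yields
\begin{equation}\label{enorm}
|\mathbf c_j^*\mathbf e|\le C\theta/d_j,\qquad \|\mathbf e\|\le C\eta,\qquad \|\mathbf e\|\le C\eta_0\quad\text{if }D_s\le\ln^3n.
\end{equation}
For the last bound, split the sum at $d(\ell,s)=\ln^3n$.

2. The smallest eigenvalue $\mu$ of $\LL_0^*\LL_0$ is at most $C\|\mathbf e\|^2=o(1)$. By \eqref{gram}, the matrix $\mathbf C=(\mathbf c_j)_{j\in J}$ has singular values $\asymp1$. Hence $w_s\ne0$, and we can scale so that $w_s=w_s^\circ$. Let $v_j=w_{k_j}-w^\circ_{k_j}$. The equations $\mathbf c_j^*\LL_0\mathbf w=\mu w_{k_j}$ read
$$(\mathbf C^*\mathbf C-\mu\mathbf I)\,\mathbf v=\mu\,(w^\circ_{k_j})_{j\in J}-\mathbf C^*\mathbf e .$$
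They give first a bound for $\|\mathbf v\|$ and then, row by row with \eqref{gram} and \eqref{enorm}, a bound for each entry:
\begin{equation}\label{v}
\|\mathbf v\|\le C\|\mathbf e\|,\qquad |v_j|\le C\Big(\frac{\mu+\theta}{d_j}+\frac{\eta\ln n}n\Big)\le\frac{C\theta}{d_j}.
\end{equation}
Let $\boldsymbol\rho=\LL_0\mathbf w=\mathbf e+\mathbf C\mathbf v$. Since $d(\ell,s)\le2d_j\,d(\ell,k_j)$, we deduce from \eqref{e} and \eqref{v} that $\|\boldsymbol\rho\|\le C\|\mathbf e\|$ and
\begin{equation}\label{rho}
Q(x_\ell)=Q^\circ(x_\ell)+O\Big(\frac\theta{d(\ell,s)}\Big),\qquad \rho_\ell=F'_\ell\,Q(x_\ell)+O\Big(\frac\theta{d(\ell,s)}\Big).
\end{equation}
By \eqref{lin}, $G_\ell-r(x_\ell)=\rho_\ell/Q(x_\ell)$. The quantity $d(\ell,s)|Q^\circ(x_\ell)|$ is $\asymp\delta_j$ if $\ell=p_j$ with $j\in J$, and it is $\asymp1$ for all other $\ell\in\Gamma$. Thus \eqref{rho} proves \eqref{res}, except when
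$$\ell=p=p_j,\qquad j\in J,\qquad k=k_j\ne p,\qquad \delta_j<\theta\ln n .$$
We consider this case for the rest of the proof.

3. We first improve the bound for $\rho_p$. The entry of $\mathbf c_j$ in row $p$ has modulus at least $c$. By \eqref{size}, its entry in any other row $\ell$ is at most
$$\frac C{d(\ell,k)}\Big(\theta\ln n+\sum_{i\ne j}\frac1{d(\ell,\nu_i)}\Big).$$
We solve $\mathbf c_j^*\boldsymbol\rho=\mu w_k=O(\eta^2/d_j)$ for $\rho_p$. By \eqref{rho}, \eqref{sums} and \eqref{unc} we have $\sum_\ell|\rho_\ell|/d(\ell,k)\le C\theta\ln n/d_j$. Therefore
$$d_j|\rho_p|\le C\theta^2\ln^2n+Cn\sum_{i\ne j}\sum_\ell\frac{|\rho_\ell|}{d(\ell,\nu_i)d(\ell,k)}.$$
By the Cauchy--Schwarz inequality, the inner sum is at most $C\|\mathbf e\|/n$. Alternatively, we insert $|\rho_\ell|\le C(\theta+|F'_\ell|)/d(\ell,s)$, apply \eqref{sums} to the first part, and apply Cauchy--Schwarz and \eqref{unc} to the second. It follows that $d_j|\rho_p|\le CE$, where
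$$E=\theta^2\ln^2n+\min\Big\{\|\mathbf e\|,\ \frac{\theta\ln n}{D_s}+\frac1{\max\{D_s,\sqrt n\}}\Big\}.$$
Next, $P(x_p)-P^\circ(x_p)=\sum_{i\in J}v_iG_{k_i}/(x_p-x_{k_i})$. Here $G_k=O(\theta\ln n)$, and for $i\ne j$ we have $|x_p-x_{k_i}|\asymp n$ and $d_i\ge D_s/2$. With \eqref{v} we arrive at
\begin{equation}\label{EE}
d_j|\rho_p|+d_j|P(x_p)-P^\circ(x_p)|\le CE.
\end{equation}
Distinguishing the cases $D_s\le\ln^3n$ and $D_s>\ln^3n$, we see from \eqref{enorm} that $E\le C\eta_0$. Also $E\le C(\ln n)^5/D_s$.

4. It remains to bound $\Xi=(x_p-x_s)P^\circ(x_p)$ from below. Row $p$ of \eqref{ker} shows that
$$\Xi=(x_p-x_s)Q^\circ(x_p)\sum_{i\in J}F^i_p+(x_p-x_s)\sum_{m\in S}\frac{w^\circ_mH_m}{x_p-x_m}.$$
By \eqref{rat}, the first term equals
$$\frac{A_j}{x_p-x_k}\big(1+O(1/n)\big)=-F^j_k\big(1+O(\delta_j+1/n)\big)=-F^j_k+O(\eta_0).$$
By \eqref{wo} and (N1), the second term equals $w_s^\circ\xi_s+O(\eta_0)=\xi_s+O(\eta_0)$. Hence
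$$\Xi=\xi_s-F^j_k+O(\eta_0).$$
If $|\xi_s|\le0.8\eta$, then $|\Xi|\ge0.04\eta$, because $k$ is a marker. Otherwise $D_s>\sqrt n$ by (N1), and $|\Xi|\ge(\ln n)^6/D_s$ by (N4). In both cases $|\Xi|\ge c(\ln n)^{1/4}E$.

Now $G_pQ(x_p)=P(x_p)+\rho_p$, $|x_p-x_s|\asymp d_j$ and \eqref{EE} give $d_j|Q(x_p)|\ge c|\Xi|$. The residual at $p$ is thus at most $CE/|\Xi|=O((\ln n)^{-1/4})$. Since $F'_p=O(1/n)$, this proves \eqref{res}.
\end{proof}

\subsection{Termination of the iteration and consistency of ESPIRA-I}

\begin{theorem}\label{select}
Let $f$ be as in \eqref{f} and assume {\rm(C)} or {\rm(R)}. For regular noise, and hence with probability tending to one, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item After $M+1$ steps, $S$ is of the second kind with $J=\{1,\dots,M\}$.
\item The largest residual falls below $(\ln n)^{-1/5}$ for the first time after exactly $M+1$ steps.
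\item The knots of ESPIRA-I satisfy $|\tilde z_j-z_j|\le Cn^{-3/2}\ln^{3/2}n$.
\end{enumerate}
In particular, ESPIRA-I is consistent, and the stopping rule in 2.\ estimates $M$ consistently.
\end{theorem}

\begin{proof}
Let $S$ be of the second kind with $J\ne\{1,\dots,M\}$, let $\ell$ be the next index, and let $\nu_i$ be the unmarked knot nearest to $\ell$. By \eqref{res}, the largest residual is at least $c$, and $|F^i_\ell|\ge|F^i_{p_i}|-o(1)$. For a non-adjacent index, \eqref{rat} gives $|F^i_\ell|\le\frac\pi4|F^i_{p_i}|$. So $\ell$ is a marker of $\nu_i$, and $S\cup\{\ell\}$ is again of the second kind.

The iteration starts with the empty set, which is of the first kind. By Lemma \ref{first} and the above, all sets that occur are of one of the two kinds. A set with $M+1$ elements must be of the second kind with all knots marked. This proves 1. The largest residual is at least $c$ before this step and is $O((\ln n)^{-1/4})$ after it, which proves 2.

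On the disc $|x-\zeta_j|\le1$, the bounds \eqref{v} give
$$(x-x_s)(x-x_{k_j})Q(x)=x-\zeta_j+O(\theta).$$
By Rouch\'e's theorem, this analytic function has a zero within distance $C\theta$ of $\zeta_j$. We obtain $M$ zeros of the polynomial in step 3 of Algorithm \ref{alg}, whose degree is at most $M$. This proves 3., and consistency follows from Lemma \ref{coef}.
\end{proof}

\section{Consistency of ESPIRA-II}

\subsection{The error of the Loewner pencil}

Let $S$ be of the second kind with all knots marked. We split it into sets $S_j\ni k_j$ by assigning $s$ to a nearest knot, and define
\begin{equation}\label{Lam}
\Lambda_j(S)=\frac{\sum_{\ell\in\Gamma}\sum_{k\in S_j}\overline{\LL[F^j]_{\ell k}}\;\LL[(x-\zeta_j)\xi]_{\ell k}}{\sum_{\ell\in\Gamma}\sum_{k\in S_j}\big|\LL[F^j]_{\ell k}\big|^2}.
\end{equation}
For fixed $S$ this is a linear form in the noise.

\begin{theorem}\label{main}
Let $f$ be any exponential sum \eqref{f} with knots on the unit circle, let $\sigma>0$, and assume {\rm(C)} or {\rm(R)}. Then ESPIRA-II in the form of Algorithm \ref{alg} is consistent, and
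\begin{equation}\label{rates}
\tilde z_j-z_j=O_P(N^{-3/2}),\qquad \tilde\gamma_j-\gamma_j=O_P(N^{-1/2}),\qquad j=1,\dots,M.
\end{equation}
More precisely, with probability tending to one,
\begin{equation}\label{exp}
\tilde z_j-z_j=\frac{2\pi}n\Lambda_j(S)+O\Big(\frac{\ln^3n}{n^2}\Big),
\end{equation}
where $S$ is the selected index set. The same holds if $M$ is unknown and is determined by the stopping rule of Theorem \ref{select}.
\end{theorem}

\begin{proof}
In steps 1 to 3 the noise is regular, so that Theorem \ref{select} applies. Let $\tau=\ln n/n$.

1. We first consider the blocks of $\LL_0$ formed by the columns in $S_j$. Let $\mathbf a_j$ be the column $k_j$ of $\LL[F^j]$. Let $\mathbf b_j\in\mathbb C^S$ have the entries $F^j_k/F^j_{k_j}$ for $k\in S_j$ and zeros elsewhere. By \eqref{rank}, $\LL[F^j]$ agrees with $\mathbf a_j\mathbf b_j^T$ on the columns in $S_j$. By \eqref{rat} and \eqref{row},
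$$\|\mathbf a_j\|\asymp\|\mathbf b_j\|\asymp1,\qquad |\mathbf a_j(\ell)|\le C/d(\ell,\nu_j),\qquad |\mathbf b_j(k)|\le C/d(k,\nu_j).$$
We claim that the block has a dominant right singular vector $\mathbf v_j$, extended by zeros to $S$, with
\begin{equation}\label{vj}
|\mathbf v_j(k)-\overline{\mathbf b_j(k)}|\le C\theta/d(k,\nu_j).
\end{equation}
This is trivial if $S_j=\{k_j\}$. If $S_j=\{k_j,s\}$, let $\beta=\mathbf b_j(s)$, and use the orthogonal vectors $\overline{\mathbf b_j}=(1,\bar\beta)^T$ and $\mathbf b'=(-\beta,1)^T$. Since $\LL[F^j]\mathbf b'=\mathbf0$, we have
$$|(\LL_0\overline{\mathbf b_j})_\ell|\le\frac C{d(\ell,k_j)},\qquad |(\LL_0\mathbf b')_\ell|\le\frac C{d(\ell,s)}\Big(\eta+\sum_{i\ne j}\frac1{d(\ell,\nu_i)}\Big).$$
By \eqref{sums}, the Gram matrix of these two images has the diagonal entries $\asymp1$ and $O(\eta^2)$ and the off-diagonal entry $O(\theta/d_j)$. Hence we can take $\mathbf v_j=\overline{\mathbf b_j}+O(\theta/d_j)\mathbf b'$, which proves \eqref{vj}. For $\mathbf g_j=\LL_0\mathbf v_j$ we have
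$$\mathbf g_j-\|\mathbf b_j\|^2\mathbf a_j=\LL_0(\mathbf v_j-\overline{\mathbf b_j})+\LL[G-F^j]\overline{\mathbf b_j},$$
and we obtain
\begin{equation}\label{gj}
|\mathbf g_j(\ell)|\le C/d(\ell,\nu_j),\qquad \big\|\mathbf g_j-\|\mathbf b_j\|^2\mathbf a_j\big\|_{\ell^1}\le C\theta\ln n .
\end{equation}

2. We now decouple the blocks. Directly from the definitions,
\begin{equation}\label{disp}
\LL_1=\LL_0\diag(u_k)_{k\in S}+\frac{2\pi}n(G_\ell)_{\ell\in\Gamma}\mathbf1^T=\LL_0\diag(u_k)_{k\in S}+O(\tau).
\end{equation}
Thus $\mathbf T=\LL_0\LL_0^*+\LL_1\LL_1^*$ equals $2\LL_0\LL_0^*+O(\tau)$. Columns of $\LL_0$ from different blocks have inner product $O(\tau)$ by \eqref{sums}. With the squared dominant singular value $\mu_j\asymp1$ of the $j$-th block, we therefore get
\begin{equation}\label{quasi}
\LL_0^*\mathbf g_j=\mu_j\mathbf v_j+O(\tau),\qquad \mathbf T\mathbf g_j=2\mu_j\mathbf g_j+O(\tau).
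\end{equation}
By \eqref{rat} we have $\LL[uF^i]=z_i\LL[F^i]$, and $\LL[F^i]$ has rank one. So $(\LL_0,\LL_1)$ is within $O(\eta)$ of a matrix of rank at most $M$, and the $(M+1)$-st eigenvalue of $\mathbf T$ is $O(\eta^2)$. By \eqref{quasi}, the projection $\tilde{\mathbf g}_j$ of $\mathbf g_j$ onto the span of the $M$ dominant left singular vectors of $(\LL_0,\LL_1)$ equals $\mathbf g_j+O(\tau)$. These $M$ vectors are almost orthogonal and form a basis of that span.

We may therefore replace $\mathbf W(m)$, $m=0,1$, by the matrix $\mathbf Y(m)$ with the rows $\tilde{\mathbf g}_j^*\LL_m$. The rows of $\mathbf Y(0)$ are $\mu_j\mathbf v_j^*+O(\tau)$. Since the $\mathbf v_j$ have disjoint supports, the columns of $\mathbf Y(0)^\dagger$ are $\mathbf v_j/\|\mathbf g_j\|^2+O(\tau)$. Further, $(u_k-z_j)\mathbf v_j(k)=O(1/n)$, so \eqref{disp} and \eqref{quasi} give
$$(\LL_1-z_j\LL_0)\mathbf v_j=O(\tau),\qquad \tilde{\mathbf g}_j^*(\LL_1-z_j\LL_0)=O(\tau).$$
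The second relation says that $\mathbf Y(1)-\mathbf Z\mathbf Y(0)=O(\tau)$. We apply \eqref{eig} to $\mathbf Z+(\mathbf Y(1)-\mathbf Z\mathbf Y(0))\mathbf Y(0)^\dagger$, and use the first relation to replace $\tilde{\mathbf g}_j$ by $\mathbf g_j$. The result is
\begin{equation}\label{ray}
\tilde z_j-z_j=\frac{\mathbf g_j^*(\LL_1-z_j\LL_0)\mathbf v_j}{\|\mathbf g_j\|^2}+O(\tau^2).
\end{equation}

3. With $\mathbf E_j=\LL[(x-\zeta_j)\xi]$ we have
$$\LL_1-z_j\LL_0=\frac{2\pi}n\mathbf E_j+\sum_{i\ne j}(z_i-z_j)\LL[F^i].$$
By \eqref{rank}, the entries of $\LL[F^i]\mathbf v_j$ are $O(1/(n\,d(\ell,\nu_i)))$ for $i\ne j$. By \eqref{gj} and \eqref{sums}, the sum contributes $O(\tau^2)$ to \eqref{ray}. The entries
\begin{equation}\label{Ej}
(\mathbf E_j)_{\ell k}=\xi_\ell+(x_k-\zeta_j)\frac{\xi_\ell-\xi_k}{x_\ell-x_k}
\end{equation}
are $O(\eta\,d(k,\nu_j))$. So the entries of $\mathbf E_j\overline{\mathbf b_j}$ are $O(\eta)$, and by \eqref{vj} those of $\mathbf E_j(\mathbf v_j-\overline{\mathbf b_j})$ are $O(\eta\theta)$. Using \eqref{gj} we conclude that
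$$\frac{\mathbf g_j^*\mathbf E_j\mathbf v_j}{\|\mathbf g_j\|^2}=\frac{\mathbf a_j^*\mathbf E_j\overline{\mathbf b_j}}{\|\mathbf a_j\|^2\|\mathbf b_j\|^2}+O(\eta\theta\ln n)=\Lambda_j(S)+O\Big(\frac{\ln^3n}n\Big).$$
This proves \eqref{exp}.

4. Since the selected set depends on the noise, we bound $\Lambda_j(S)$ for all possible $S$ at once. Define $\Lambda_j(S\setminus\{s\})$ by \eqref{Lam} with $S_j=\{k_j\}$. There are at most $2^M$ such forms, and by \eqref{Ej} their coefficient vectors have norm $O(1)$.

Passing from $S\setminus\{s\}$ to $S$ removes the row $s$ and possibly adds the column $s$. The denominator $\|\mathbf a_j\|^2\|\mathbf b_j\|^2$ stays $\asymp1$ and changes by $O(d_j^{-2})$. The removed row contributes a form with coefficient norm $O(1/d_j)$ to the numerator. The added column contributes
$$\bar\beta\sum_{\ell\in\Gamma}\overline{\mathbf a_j(\ell)}\,\xi_\ell+\bar\beta(x_s-\zeta_j)\sum_{\ell\in\Gamma}\overline{\mathbf a_j(\ell)}\,\frac{\xi_\ell-\xi_s}{x_\ell-x_s},\qquad \beta=O(1/d_j),$$
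which has coefficient norm $O(\ln(2d_j)/d_j)$ by \eqref{sums}. Each value of $d_j$ occurs for at most $2^{M+1}$ sets. Since the $\xi_\ell$ are orthogonal, we obtain
$$\mathbb E\max_S|\Lambda_j(S)|^2\le\frac Cn\Big(1+\sum_{d=1}^\infty\frac{\ln^2(2d)}{d^2}\Big)\le\frac Cn .$$
Now \eqref{rates} follows from \eqref{exp} and Lemma \ref{coef}. The last assertion follows from part 2 of Theorem \ref{select}.
\end{proof}

\begin{remark}
Changing $z_j$ by $O(n^{-3/2})$ or $\gamma_j$ by $O(n^{-1/2})$ changes the vector $(f(t))_{t=0}^{n-1}$ by $O(1)$ in norm. Under (C), no test distinguishes two such signals with error probabilities tending to zero. Hence no estimator improves the orders \eqref{rates} locally uniformly in the parameters.
\end{remark}

\subsection{The limit distribution}

The expansion \eqref{exp} yields a Gaussian limit when the selected indices can be predicted. We carry this out for signals with one dominant term, which includes $M=1$. For $0<\delta<1$ and a finite nonempty set $T\subset\mathbb Z$, let $\alpha_\ell=1/(\ell-\delta)$ and
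$$V(T,\delta)=\frac{\pi^4}{3\sin^2\pi\delta}\cdot\frac{\sum_{\ell\notin T}\Big(\sum_{k\in T}\frac{\alpha_k}{\ell-k}\Big)^2+\sum_{k\in T}\Big(\sum_{\ell\notin T}\frac{\alpha_\ell}{\ell-k}\Big)^2}{\big(\sum_{k\in T}\alpha_k^2\big)^2\big(\sum_{\ell\notin T}\alpha_\ell^2\big)^2}.$$

\begin{theorem}\label{clt}
In the setting of Theorem \ref{main}, let $N\to\infty$ along a sequence on which $\delta_j\to\delta_j^*$ for all $j$. Assume that $0<\delta_1^*\le\frac12$, and that
$$0<\delta_j^*<\tfrac12,\qquad |\gamma_j|\frac{\sin\pi\delta_j^*}{\delta_j^*}<|\gamma_1|\frac{\sin\pi\delta_1^*}{1-\delta_1^*},\qquad j=2,\dots,M.$$
Then the errors $n^{3/2}(\tilde z_j-z_j)$ converge jointly in distribution to independent centered circular Gaussian variables with the variances
$$\frac{12\sigma^2}{|\gamma_j|^2}\,V(T_j,\delta_j^*),\qquad T_1=\{0,1\},\quad T_2=\dots=T_M=\{0\}.$$
\end{theorem}

\begin{proof}
Let the noise be regular. By \eqref{rat}, \eqref{line} and the assumption, the two largest values of $|G_\ell|$ occur at the two indices adjacent to $\nu_1$, and they exceed all other values by a positive constant. The two values $G_\ell$ have asymptotically opposite directions. These indices are therefore selected in the first two steps. By \eqref{res} and $\delta_j^*<\frac12$, the remaining steps select the peaks $p_2,\dots,p_M$.

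So $S$ equals a deterministic set with probability tending to one, and the forms $\Lambda_j$ for this set are jointly Gaussian. Their coefficients are $O(1/d(\ell,\nu_j))$. Up to an arbitrarily small mean square error, the $\sqrt n\Lambda_j$ thus depend on disjoint finite sets of independent circular variables.

To compute the variance, shift and if necessary reflect the indices so that $p_j=0$ and $\nu_j=\delta_j$. For fixed $\ell,k$, \eqref{line} and \eqref{rank} show that $\LL[F^j]_{\ell k}$ equals $|A_j|\alpha_\ell\alpha_k+o(1)$, up to a unimodular factor independent of $\ell,k$. Up to the conjugate factor, the coefficients of $\xi_\ell$, $\ell\notin T_j$, and of $\xi_k$, $k\in T_j$, in the numerator of \eqref{Lam} are therefore
$$|A_j|\sum_{k\in T_j}\frac{\alpha_k}{\ell-k}+o(1)\qquad\text{and}\qquad-|A_j|\sum_{\ell\notin T_j}\frac{\alpha_\ell}{\ell-k}+o(1).$$
Dominated convergence and \eqref{rat} give $4\pi^2n\,\mathbb E|\Lambda_j|^2\to12\sigma^2|\gamma_j|^{-2}V(T_j,\delta_j^*)$.
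\end{proof}

\begin{remark}
Under (C), $12\sigma^2/(|\gamma_j|^2n^3)$ is the asymptotic Cram\'er--Rao bound for a complex knot with unknown coefficient, so $V$ measures the loss of efficiency. With $h(\delta)=1/\delta-\pi\cot\pi\delta$, the partial fraction series of the cotangent gives
$$V(\{0\},\delta)=\frac{\pi^2}3\Big(\frac{\pi\delta}{\sin\pi\delta}\Big)^2\,\frac{\pi^2/3+h(\delta)^2}{h'(\delta)^2},\qquad V(\{0,1\},\tfrac12)=\frac{\pi^4(\pi^2-6)}{72(\pi^2-8)^2}\approx1.50 .$$
The first expression tends to $1$ as $\delta\to0$. It is about $1.17$ at $\delta=\frac14$ and about $1.72$ at $\delta=\frac12$. A similar dependence on the position of the frequency relative to the grid is known for estimators that interpolate DFT values, see \cite{Qui}.
\end{remark}

\subsection{The last support point is needed}

In \cite[Algorithm 6]{DPP}, the loop stops as soon as $\LL_0$ is numerically rank deficient, and the last index is then deleted. This is correct for exact data. For noisy data, each of these two rules can destroy consistency.

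\begin{example}\label{drop}
Let $f(t)=2-(-1)^t$ and assume (C). Then $G_0=2+\xi_0$, $G_N=1+\xi_N$, and $G_\ell=\xi_\ell$ otherwise. The following holds with probability tending to one.

The first index is $0$. The second is the maximizer $s$ of $|\xi_\ell-G_0|$ over $\ell\ne0,N$, which is uniformly distributed by symmetry. By (N2) and (N1), $|\xi_s|\ge0.9\eta$ and $D_s>\sqrt n$. By \eqref{tail} and independence, no two consecutive values $|\xi_\ell|$ both exceed $0.8\eta$, so $|\xi_{s+1}-\xi_s|\ge0.1\eta$. For $S=\{0,s\}$, the minor of $\LL_0$ in the rows $1$ and $s+1$ thus has modulus at least $c\eta$. The columns have norms $\asymp1$ and $O(\eta)$. Hence the singular values of $\LL_0$ are $\asymp1$ and $\asymp\eta$. A rank test with any fixed positive tolerance therefore stops the loop here and retains only one index.

Suppose instead that $M=2$ is known, three steps are performed, and the third index is deleted. Let $\mathbf U$ contain the two dominant left singular vectors of $(\LL_0,\LL_1)$. By \eqref{disp}, the third singular value of this matrix is $O(\tau)$ with $\tau=\ln n/n$. So the smaller singular value of $\mathbf U^*\LL_0$ is $\asymp\eta$, and
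$$(\mathbf U^*\LL_0)^{-1}\mathbf U^*\LL_1=\diag(1,u_s)+O(\tau/\eta).$$
One computed knot tends to $1$. The other one, which should tend to $-1$, is asymptotically uniformly distributed on the unit circle.
\end{example}

\section{Conclusions}

For fixed knots on the unit circle and the Gaussian models (C) and (R), we have decided the consistency conjecture of \cite{DPP}. ESPIRA-II with $M+1$ support points recovers the knots with error of order $N^{-3/2}$, wherever they lie relative to the DFT grid. ESPIRA-I and ESPRIT with $L=N$ are consistent as well, while MPM with pivoted QR decomposition and $L=N$ is inconsistent already for one exponential. For noisy data, the AAA iteration should be stopped according to the size of the residual, and all support points should be kept.

Our results are asymptotic. They do not cover knots whose mutual distances are of order $1/N$, non-Gaussian noise, or real noise together with real or conjugate knots.

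\end{document}
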